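# Beyond the Square-Root Law: Sharp AoI Limits of FIFO Edge Caching with Dense Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** When cache refreshing and content delivery share one channel, a delivery load $\rho$ leaves a fraction $1-\rho$ of the time for refreshing. Allocating this time by the square-root law gives an average Age of Information (AoI) proportional to $1/(1-\rho)$. We determine how far this can be improved under First-In-First-Out (FIFO) delivery, in the limit where many requests arrive per refresh time. For constant transmission times, no schedule does better than replacing $1-\rho$ by $\ln(1/\rho)$, even if it knows the future. A nested refreshing scheme attains this bound asymptotically for popularities spread over many scales, such as large Zipf libraries of exponent 2. For these libraries, with constant or exponential times, the refreshing-window scheme of Zhang et al., tuned within its stability constraint, loses at least the factor $\ln(1/\rho)/(1-\rho)$ asymptotically. For constant times, we also find the minimal AoI within a factor of six for every popularity, and the least delay that permits a given large gain within a constant factor.

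**Index Terms:** mobile edge caching, age of information, delay, square-root law, maximal inequality

## I. Introduction

An edge cache must refresh its copies of changing content, and a wireless base station (BS) does so on the channel that also serves its users. Zhang, Wang, Luo, Ma and Zhou [1] model this system as a FIFO queue. Their scheme refreshes a requested item once its age has reached a threshold, called the refreshing window. They approximate the resulting AoI and delay and optimize the windows. They do not bound what another refreshing rule could achieve in the same queue.

There is a natural candidate for such a bound. Let $q_c$ be the popularity of item $c$, let $r$ be the mean refresh time, and let $\rho$ be the fraction of time spent on deliveries. The square-root law [2], applied to the remaining time, gives the AoI

$$A_{\rm sq}=\frac{r\left(\sum_c\sqrt{q_c}\right)^2}{2(1-\rho)}.$$

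When requests are dense, the smallest AoI allowed by the formulas of [1] tends to $A_{\rm sq}+r$. Since Poisson requests see time averages, one might expect this to be essentially optimal.

However, users receive content at delivery times, and the BS chooses these times. While it refreshes a batch of unpopular items it serves nobody, so the popular items need not be fresh. This saving can be repeated at every time scale. In this work, we show that it leads to

$$A_{\log}=\frac{r\left(\sum_c\sqrt{q_c}\right)^2}{2\ln(1/\rho)}=\frac{A_{\rm sq}}{\gamma(\rho)},\qquad \gamma(\rho)=\frac{\ln(1/\rho)}{1-\rho}.$$

Our contributions, stated in the dense-request limit of Section III, are the following.

- With constant transmission times, every stable FIFO schedule has AoI at least $A_{\log}$. With exponential times, the bound holds up to a term that is negligible when $\sum_c\sqrt{q_c}$ is large (Theorem 2).
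- For popularities spread over many scales, a nested scheme asymptotically attains $A_{\log}$. Windows that meet the stability constraint of [1] do asymptotically no better than $A_{\rm sq}$. For every popularity and constant times, a simpler nested scheme is within a factor of six of optimal (Theorems 1 and 3, Corollary 1).
- With constant times, beating $A_{\rm sq}$ by a factor $g\ge6$ requires an average delay of order $e^{2g}A_{\rm sq}/g^2$, and this order is attained on suitable instances (Theorem 4).

Section II reviews related work and Section III gives the model. Section IV analyzes the window scheme, Section V proves the lower bound, and Section VI constructs the nested scheme and studies delay. Section VII evaluates the bounds, and Section VIII concludes.

## II. Literature Review

Yates et al. [2] obtained the square-root law for the popularity-weighted time-average age of a cache. Tang et al. [3] extended that study to file- and age-dependent update durations. Deliveries do not occupy the refreshing link in these models.

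The tradeoff between freshness and delay is analyzed for particular policies in [1], [4] and [5]. Li et al. [6] give a drift-plus-penalty algorithm for a slotted cache that chooses which requests to serve. Koley and Singh [7] let requests wait for a fetch of their own item, and charge fetches a price rather than channel time. Both allow requests to overtake one another. Our bounds concern FIFO delivery and do not apply to such schedules.

Query AoI [8], [9] measures age only when information is used. These works show that updating just before predictable queries helps. Ildiz et al. [9] also show that, for Poisson queries, the optimum equals the time-average optimum. Their query times are external, whereas our BS chooses the delivery times.

We use several classical tools. Nested power-of-two schedules come from inventory theory [10], and the lower bound uses the one-sided Hardy–Littlewood inequality in the sharp form of Riesz [11]. We regulate request sequences with a leaky bucket, as in [12]. The two popularity statistics below are those compared in Arıkan's guessing inequality [13].

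To our knowledge, the constant $\ln(1/\rho)$, its attainability under FIFO delivery, and the associated delay law are new.

## III. System Model for FIFO Refreshing

### A. Traffic Model

The BS caches $C$ items with popularities $q_1\ge\dots\ge q_C>0$, which sum to one. Request $n$ arrives at the $n$th point $\alpha_n$ of a Poisson process of rate $\Lambda$. It asks for an item $c_n$ drawn independently from $q$. Define

$$S=\sum_c\sqrt{q_c},\qquad G=\sum_c c\,q_c .$$

The quantity $G$ is the guesswork of $q$. We have

$$\sum_{c,c'}\min\{q_c,q_{c'}\}=2G-1\le S^2, \tag{1}$$

and hence $1\le G\le S^2$. "Spread over many scales" will mean that $G/S^2$ is small. For $q_c\propto c^{-2}$, this ratio is $1/\mathcal H_C$, where $\mathcal H_C=\sum_{c\le C}1/c$.

### B. Transmission Model

The channel carries one transmission at a time, without preemption. The $k$th refresh takes time $R_k$ with mean $r$, and the $n$th delivery takes time $T_n$ with mean $d$. These times are either all *constant*, or all *exponential* and independent of each other and of the requests. The second case is the model of [1], with $r=1/\mu_{\rm R}$ and $d=1/\mu_{\rm D}$. We assume $\rho=\Lambda d\in(0,1)$ and write $\ell=\ln(1/\rho)$.

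The *dense limit* is $\Lambda\to\infty$ with $d=\rho/\Lambda$ and with $q,r,\rho$ fixed. It describes an uplink that is much slower than the downlink. The symbol $o(1)$ always refers to this limit.

### C. Service Model

A *FIFO schedule* delivers the requests in arrival order, each after it arrives. Between deliveries it may idle or refresh any items. The age $a_c(t)$ is the time since the start of the last completed refresh of $c$, or $t$ if there has been none. If request $n$ completes at time $t_n$, its AoI is $A_n=a_{c_n}(t_n)$ and its delay is $D_n=t_n-\alpha_n$.

Write $\langle x_n\rangle=\limsup_N N^{-1}\sum_{n\le N}x_n$, and set $\bar A=\langle A_n\rangle$ and $\bar D=\langle D_n\rangle$. A schedule is *stable* if $t_n/n\to1/\Lambda$. By the law of large numbers, the number $k(N)$ of refreshes before $t_N$ then satisfies

$$\limsup_N \frac{k(N)}N\le\frac{1-\rho}{\Lambda r}. \tag{2}$$

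All statements about schedules hold almost surely. Let $A^*$ be the infimum of the values of $\bar A$ that stable FIFO schedules can guarantee. These schedules may know all future requests and transmission times.

Several proofs use a parameter $K>0$ and the *test levels*

$$w_c=\sqrt{2Kr/q_c},\qquad\text{for which}\qquad \frac{q_cw_c^2}{2}=Kr,\qquad \sum_cq_cw_c=S\sqrt{2Kr}. \tag{3}$$

## IV. Refreshing Window Analysis

In the scheme of [1], request $n$ enters service at time $\sigma_n=\max\{\alpha_n,t_{n-1}\}$. Its item is refreshed before delivery exactly when $a_{c_n}(\sigma_n)\ge W_{c_n}$. Call the windows *admissible* if $\sum_c r/W_c<1-\rho$.

Once $\Lambda q_Cr\ge1$, all windows that satisfy the stability constraint of [1, problem (P1)] are admissible. Indeed, with $\lambda_c=\Lambda q_c$ and $x_c=W_c-r-d$, that constraint reads $\sum_c r(1-e^{-\lambda_cx_c})/x_c<1-\rho$. Each summand is at least $r/(x_c+1/\lambda_c)\ge r/W_c$.

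Let $A_{\rm W}$ be the infimum of the AoI over admissible windows. We bound it for the actual queue, without the M/M/1 approximation of [1].

**Theorem 1.** *With constant or exponential times, admissible windows give a stable schedule. In the dense limit,*

$$\frac{r\big(S-\sqrt{G/\rho}\,\big)_+^2}{2(1-\rho)}-o(1)\le A_{\rm W}\le\frac{r\big(S+\sqrt{G/\rho}\,\big)^2}{2(1-\rho)}+o(1).$$

*Proof.* Refreshes of item $c$ start at least $W_c$ apart. Put $\beta=\sum_c r/W_c$, and let the busy period containing request $n$ begin at $\alpha_m$. The law of large numbers gives

$$t_n-\alpha_m\le(n-m)d+\beta(t_n-\alpha_m)+o(n).$$

Since $d/(1-\beta)<1/\Lambda$, the schedule is stable.

Let $b_c(t)$ be the time since the last refresh of $c$ that started strictly before $t$, or $t$ if there is none. Then $b_c(\sigma_n)=a_c(\sigma_n)$. With the levels (3), define

$$m_c=\frac1{W_c}\int_0^{W_c}q_c(w_c-a)_+\,da\le\frac{Kr}{W_c},$$

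$$\psi_c(t)=\big[q_c(w_c-b_c(t))_+-m_c\big]\mathbf 1\{b_c(t)<W_c\},\qquad \Psi=\sum_c\psi_c .$$

On each refreshing cycle, $\psi_c$ is first nonnegative and then nonpositive, and it integrates to zero. Its primitive therefore stays in $[0,Kr]$. Its variation per cycle is at most $2q_cW_c$, so its variation on $[0,T]$ is at most $2q_cT+O(1)$.

Center the primitive of $\psi_c$ at $Kr/2$ and integrate by parts. This gives $|\int_0^T\psi_c\psi_{c'}|\le Krq_{c'}T+O(1)$. The same holds with $c$ and $c'$ exchanged, so (1) yields

$$\int_0^T\Psi^2\le2KrG\,T+O(1). \tag{4}$$

We next sample $\Psi$ at the times $\sigma_n$. The intervals $[\sigma_n,\sigma_n+T_n)$ are disjoint. Let $v_n$ be the oscillation of $\Psi$ on the $n$th one. Minkowski's inequality gives

$$\Big(\sum_{n\le N}T_n\Psi(\sigma_n)^2\Big)^{1/2}\le\Big(\int_0^{t_N}\Psi^2\Big)^{1/2}+\Big(\sum_{n\le N}T_nv_n^2\Big)^{1/2}.$$

We have $v_n\le2S\sqrt{2Kr}$, and the variation bound gives $\langle v_n\rangle\le2/\Lambda$. Since $\langle T_n^2\rangle\le2d^2$, Cauchy–Schwarz gives $\langle T_nv_n^2\rangle=d\cdot O(\Lambda^{-1/2})$, uniformly in the windows.

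The pair $(c_n,T_n)$ is independent of the history before $\sigma_n$. By the martingale law of large numbers, we may replace $T_n$ by $d$ on the left. Using (4) and $t_N/(Nd)\to1/\rho$, we obtain

$$\langle|\Psi(\sigma_n)|\rangle\le\sqrt{2KrG/\rho}+o(1). \tag{5}$$

For the lower bound, (2) shows that only a fraction $o(1)$ of the requests trigger a refresh. Every other request has $A_n\ge w_{c_n}-(w_{c_n}-b_{c_n}(\sigma_n))_+$. Averaging over $c_n$ by the same martingale law gives

$$\begin{aligned}\bar A&\ge\sum_cq_cw_c-\sum_cm_c-\langle|\Psi(\sigma_n)|\rangle-o(1)\\&\ge\sqrt{2Kr}\,\big(S-\sqrt{G/\rho}\big)-K(1-\rho)-o(1).\end{aligned}$$

Maximizing over $K$ proves the lower bound.

For the upper bound, take $W_c=w_c$. These windows are admissible when $\sqrt{2Kr}>rS/(1-\rho)$. Now $m_c=q_cw_c/2$, so

$$q_cb_c\mathbf 1\{b_c<W_c\}\le q_cw_c/2-\psi_c .$$

The rest of $A_n$ is the request's own service time, whose average is at most $1/\Lambda$. By (5), $\bar A\le\sqrt{2Kr}\,(S/2+\sqrt{G/\rho})+o(1)$. Letting $\sqrt{2Kr}$ decrease to $rS/(1-\rho)$ completes the proof. ∎

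The window scheme therefore follows the square-root law when $G\ll\rho S^2$. Items refreshed on very different time scales have almost uncorrelated ages, so deliveries cannot find them all unusually fresh at once.

## V. AoI Lower Bound for FIFO Schedules

### A. Knowledge of Future Requests

A schedule can time its refreshes to the items that will be requested. The next lemma bounds this advantage.

**Lemma 1.** *For any positive $w_1,\dots,w_C$, every stable FIFO schedule satisfies*

$$\bar A\ge\Big\langle\sum_cq_c\min\{w_c,a_c(t_n)\}\Big\rangle-\sqrt{\frac{2(1-\rho)}{\Lambda r}\sum_cq_cw_c^2}.$$

*Proof.* Fix an item $c$ and a number $B>0$, and put $\xi_n=\mathbf 1\{c_n=c\}$. Let $V_0=0$ and

$$V_n=V_{n-1}+q_c-\xi_n+L_n-U_n,$$

where $L_n,U_n\ge0$ are the smallest corrections that keep $V_n$ in $[-B/2,B/2]$. This process does not depend on the schedule. The weights $\theta_n=\xi_n-L_n$ are nonnegative, and $\sum_{n\in I}\theta_n\le q_c|I|+B$ for every interval $I$ of indices.

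We have

$$(V_{n-1}+q_c-\xi_n)^2\ge V_n^2+B(L_n+U_n),$$

and the conditional mean of the left side is at most $V_{n-1}^2+q_c$. Hence $\langle L_n+U_n\rangle\le q_c/B$. The averages of $L_n-U_n$ tend to zero because $V_n$ is bounded. It follows that $\langle L_n\rangle\le q_c/(2B)$.

The sequence $F_n=(w_c-a_c(t_n))_+$ is nonincreasing between refreshes of $c$. On each such run its superlevel sets are intervals, so $\sum\theta_nF_n\le q_c\sum F_n+Bw_c$. If $c$ is refreshed $k_c(N)$ times before $t_N$, then

$$\sum_{n\le N}(\xi_n-q_c)F_n\le Bw_c\,(k_c(N)+1)+w_c\sum_{n\le N}L_n .$$

Take $B=z/w_c$ and sum over $c$. By (2), the total error per request is asymptotically at most

$$\frac{z(1-\rho)}{\Lambda r}+\frac1{2z}\sum_cq_cw_c^2 .$$

A request for $c$ has $A_n\ge w_c-F_n=\min\{w_c,a_c(t_n)\}$, and the averages of $\xi_n$ tend to $q_c$. Minimizing over $z>0$ proves the lemma. ∎

Define

$$\tilde A=\Big(\sqrt{A_{\rm sq}}-\sqrt{C/\Lambda}\Big)_+^2,$$

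which tends to $A_{\rm sq}$ in the dense limit. With the levels (3), Lemma 1 gives

$$\bar A\ge2\sqrt{(1-\rho)K\tilde A}-\Phi,\qquad\text{where }\ \Phi=\Big\langle\sum_cq_c\big(w_c-a_c(t_n)\big)_+\Big\rangle. \tag{6}$$

### B. Random Transmission Times

With exponential times, a schedule can also place deliveries after unusually short refreshes. We reduce this case to constant times.

**Lemma 2.** *Let $0<\eta<1$. Every stable FIFO schedule with exponential times yields a stable FIFO schedule for the same requests with constant times $(1-\eta)r$ and $(1-\eta)d$. Its average AoI is larger by at most*

$$\frac r{2\eta}\ln\frac e{\eta^2\rho}+\frac d\eta .$$

*Proof.* Keep the order of the transmissions. Start each at its original time or at the end of its predecessor, whichever is later. No refresh starts earlier, so it suffices to bound $t'_n-t_n$, where $t'_n$ is the new completion time.

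Extend the duration sequences to negative indices. Allowing empty sums, define the stationary ergodic sequences

$$Z_k=\sup_i\sum_{j=i}^k\big((1-\eta)r-R_j\big),\qquad Z'_n=\sup_i\sum_{j=i}^n\big((1-\eta/2)d-T_j\big).$$

A unit exponential $X$ satisfies $\mathbb Ee^{2\eta(1-\eta-X)}=e^{2\eta-2\eta^2}/(1+2\eta)\le1$. The maximal inequality for nonnegative supermartingales then gives

$$\mathbb P(Z_k>x)\le e^{-2\eta x/r},\qquad \mathbb P(Z'_n>x)\le e^{-\eta x/d}.$$

Suppose request $n$ is the $j$th delivery since the latest refresh, which has index $k$ (take $k=0$ if there is none). Go back to the last transmission that kept its original start time. The run from there to request $n$ contains either no refresh or at least $j$ deliveries. For any $z\ge0$, therefore,

$$t'_n-t_n\le Z'_n+(Z_k-j\eta d/2)_+\le Z'_n+z+(Z_k-z-j\eta d/2)_+ .$$

This is $o(n)$ by the Borel–Cantelli lemma and (2), so stability is preserved.

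The sum of the last term over $j\ge1$ is at most $(Z_k-z)_+^2/(\eta d)$. By (2), there are asymptotically at most $d/(\rho r)$ refreshes per request. The ergodic theorem gives

$$\langle t'_n-t_n\rangle\le\frac d\eta+z+\frac{r\,e^{-2\eta z/r}}{2\eta^3\rho}.$$

Take $z=\frac r{2\eta}\ln\frac1{\eta^2\rho}$. ∎

### C. Age of Information Analysis

We use the following form of the one-sided maximal inequality [11]. If $E$ is a finite union of bounded intervals and $M(u)=\sup_{x>0}|E\cap[u,u+x]|/x$, then

$$|\{u:M(u)>y\}|\le|E|/y\qquad\text{for all }y>0. \tag{7}$$

**Theorem 2.** *With constant times, for every popularity and request rate, every stable FIFO schedule satisfies*

$$\bar A\ge\tilde A/\gamma(\rho). \tag{8}$$

*In the dense limit,*

$$A^*\ge\max\{A_{\log},\ rG+\rho A_{\rm sq}\}-o(1). \tag{9}$$

*With exponential times, (9) holds after subtracting $O_\rho(rS\ln(2S))$.*

*Proof.* Assume constant times. Let $E$ be the union of the first $N$ delivery intervals and let $T=t_N$, so that $|E|=Nd$. We have $M\le1$, with equality almost everywhere on $E$. By (7),

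$$\int_{[0,T]\setminus E}M\le\int_0^1\min\{T,|E|/y\}\,dy-|E|=|E|\ln\frac T{|E|}. \tag{10}$$

Use the levels (3). Ages increase during a delivery, so

$$\sum_{n\le N}\sum_cq_c\big(w_c-a_c(t_n)\big)_+\le\frac1d\sum_c\int_Eq_c\big(w_c-a_c(t)\big)_+\,dt. \tag{11}$$

The initial copies contribute a bounded amount to these integrals. Consider instead a copy of $c$ fetched during $[s,s+r]$. For every $u\in[s,s+r]$, its contribution is at most

$$q_c\int_u^\infty\mathbf 1_E(t)\big(w_c-(t-u)\big)_+dt=q_c\int_0^{w_c}|E\cap[u,u+x]|\,dx\le Kr\,M(u).$$

Averaging over $u$ bounds the contribution by $K\int_s^{s+r}M$, whichever item was fetched.

Up to endpoints, the refresh intervals are disjoint subsets of $[0,T]\setminus E$. By (10), the right side of (11) is at most $KN\ln(t_N/(Nd))+O(1)$. Stability gives $\Phi\le K\ell$. Substituting in (6) and maximizing over $K$ proves (8), and hence the first bound in (9).

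For the second bound, let $e_c(n)$ be the time spent on deliveries between the last refresh of $c$ (or time zero) and $t_n$. If $c$ has the $j$th smallest age at $t_n$, then for large $n$,

$$\min\{w_c+Cr,\ a_c(t_n)\}\ge jr+w_c-\big(w_c-e_c(n)\big)_+ .$$

By the rearrangement inequality, the terms $jr$ have weighted sum at least $rG$. Between refreshes, $e_c(n)$ takes the values $d,2d,\dots$. Each copy therefore contributes at most $Kr/d$ to $\sum_nq_c(w_c-e_c(n))_+$. Apply Lemma 1 with levels $w_c+Cr$ and use (2):

$$\bar A\ge rG+S\sqrt{2Kr}-K(1-\rho)/\rho-o(1).$$

The best $K$ gives $rG+\rho A_{\rm sq}-o(1)$.

For exponential times, apply Lemma 2 with $\eta=1/(2S)$. Both expressions in (9) are $O_\rho(rS^2)$. Multiplying $r$ and $\rho$ by $1-\eta$ changes them by $O_\rho(rS)$, and the loss in Lemma 2 is $O_\rho(rS\ln(2S))+o(1)$. ∎

The proof values each refresh by the density of the deliveries that follow it. The square-root law corresponds to density $\rho$ everywhere. Clustering the deliveries raises this density, and (10) limits the total increase.

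## VI. Nested Refreshing Optimization

### A. Scheme Design

A *frame scheme* groups the requests into consecutive frames of $H$ requests. It places the deliveries of a frame at positions $\varphi,1+\varphi,\dots,H-1+\varphi$, where $\varphi\in[0,1)$. Each item has a finite set of refreshing *epochs* in $[0,H)$ that includes $0$.

A frame starts when all its requests have arrived and the preceding frame has ended. Its transmissions then run in order of position, without idling. At a common position, refreshes run in decreasing order of item index, and any delivery comes last. These decisions do not depend on which items are requested.

Every frame begins by refreshing all items, so the AoI totals of the frames are i.i.d. Thus $\bar A$ is the expected average AoI within one frame.

The frames form a GI/GI/1 queue. If the mean interarrival time of such a queue exceeds its mean service time by $m>0$, its mean wait is at most the sum of the two variances divided by $2m$ [14]. A frame scheme is therefore stable, with finite $\bar D$, whenever its mean frame duration is below $H/\Lambda$.

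**Theorem 3.** *Assume constant or exponential times. For every popularity, every request rate and every $0<\varepsilon\le1/2$, each of the following bounds is achieved by a stable frame scheme with finite average delay:*

$$\bar A\le(1+4\varepsilon)A_{\log}+O(\varepsilon^{-8})\,rG+d, \tag{12}$$

$$\bar A\le2A_{\log}+4rG+d, \tag{13}$$

$$\bar A\le rG+\frac{\rho\,rC}{2(1-\rho)}+d. \tag{14}$$

*The implied constant in (12) is absolute.*

*Proof.* We first choose periods $\pi_c$, measured in requests. Put $\tau_0=d$ and

$$y_c=\frac S{\ell\sqrt{q_c}},\qquad P_c=y_c+3c,\qquad\tau_c=\tau_{c-1}\Big(1+\frac1{P_c}\Big),\qquad\pi_c=\frac{rP_c}{\tau_{c-1}}.$$

Then $\tau_c=d+\sum_{i\le c}r/\pi_i$. Since $\sum_c1/y_c=\ell$, we have $\tau_C<de^\ell=1/\Lambda$. Any frame with at most $H/\pi_c$ epochs for each item $c$ thus has mean duration below $H/\Lambda$.

Also, $P_{c+1}\ge P_c+3$ and $P_c\ge3$ imply $(1+1/P_c)^2\le P_{c+1}/P_c$. Consequently,

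$$\pi_{c'}/\pi_c\ge\sqrt{P_{c'}/P_c}\ge1\qquad\text{for }c'\ge c. \tag{15}$$

*Epochs for (12).* Powers of two may have negative exponents here. Define:

- $\delta_c$, the power of two in $(\varepsilon\pi_c/2,\ \varepsilon\pi_c]$;
- $\hat\pi_c$, the least multiple of $\delta_c$ that is at least $\pi_c$;
- $H_c$, the power of two in $[\hat\pi_c/\varepsilon,\ 2\hat\pi_c/\varepsilon)$.

Take $H=\max\{1,H_1,\dots,H_C\}$. Item $c$ has the epochs

$$iH_c+j\hat\pi_c,\qquad 0\le i<H/H_c,\quad 0\le j<\lfloor H_c/\hat\pi_c\rfloor .$$

Within each block of length $H_c$, all gaps equal $\hat\pi_c$ except the last, which lies in $[\hat\pi_c,2\hat\pi_c)$. There are thus at most $H/\pi_c$ epochs. The distance $x_c(u)$ from position $u$ back to the latest epoch of $c$ satisfies

$$\frac1H\int_0^Hx_c(u)\,du\le\frac{\hat\pi_c}2+\frac{\hat\pi_c^2}{H_c}\le(1+4\varepsilon)\frac{\pi_c}2. \tag{16}$$

*Nesting.* Put $\kappa=6/\varepsilon^2$, and let $J_c\ge c$ be the last index with $\pi_{J_c}\le\kappa\pi_c$. For $c'>J_c$ we have $\delta_{c'}>3\pi_c/\varepsilon>H_c$. Every epoch of $c'$ is then a multiple of $H_c$, and hence an epoch of $c$. At that epoch, $c'$ is refreshed first. Refreshes of $c'$ therefore add nothing to the delivered age of $c$.

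Consider a request for $c$ at position $u$, and write $x=x_c(u)$. Its AoI consists of at most $x+1$ deliveries and at most $x/\pi_{c'}+1$ refreshes of each $c'\le J_c$. By (15), its expectation is at most

$$d+x\,\tau_{c-1}+rJ_c\,(x/\pi_c+1).$$

Averaging over $\varphi$ turns the average over positions into an integral. By (16), some $\varphi$ gives

$$\bar A\le d+(1+4\varepsilon)\frac r2\Big(\frac{S^2}\ell+3G\Big)+\frac52\,r\sum_cq_cJ_c. \tag{17}$$

For $c'\le J_c$, (15) and the monotonicity of $P$ give $P_{c'}\le\kappa^2P_c\le2\kappa^2\max\{y_c,3c\}$. Hence either $c'\le2\kappa^2c$ or $y_{c'}\le2\kappa^2y_c$. In the second case, $q_c\le4\kappa^4\min\{q_c,q_{c'}\}$. Summing over the pairs and using (1),

$$\sum_cq_cJ_c\le(2\kappa^2+8\kappa^4)\,G .$$

Substitution in (17) proves (12).

*Proof of (13).* Give item $c$ the multiples of the power of two in $[\pi_c,2\pi_c)$, and let $H\ge1$ be a sufficiently large power of two. By (15), every epoch of any $c'>c$ is an epoch of $c$. The expected AoI of a request for $c$ is then at most $d+x\tau_{c-1}+rc$, and $x$ has mean at most $\pi_c$. Some $\varphi$ therefore gives $\bar A\le d+r\sum_cq_c(P_c+c)$, which is (13).

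*Proof of (14).* Give every item the single epoch $0$. The scheme is stable for $H=\lfloor\Lambda Cr/(1-\rho)\rfloor+1$, and it has $\bar A=rG+d(H+1)/2$. ∎

### B. Optimal AoI Gain

**Corollary 1.** *Fix $r$ and $\rho$.*

*(a) With constant times, for every popularity, the dense limit satisfies*

$$\max\{A_{\log},rG\}-o(1)\le A^*\le6\max\{A_{\log},rG\}+o(1).$$

*For uniform popularity, $A^*=A_{\rm sq}+r/2+o(1)$.*

*(b) With constant or exponential times, take the dense limit and then any sequence of popularities with $G/S^2\to0$. Then*

$$\frac{A_{\rm W}}{A_{\rm sq}}\to1,\qquad\frac{A^*}{A_{\log}}\to1,\qquad\frac{A_{\rm W}}{A^*}\to\frac{\ln(1/\rho)}{1-\rho}.$$

*The inner limit may be either the upper or the lower limit.*

*Proof.* The first claim follows from (9) and (13). For uniform popularity, $S^2=C$ and $G=(C+1)/2$, so (9) and (14) agree in the limit.

In (b), Theorem 1 gives the first limit. Since $G\ge1$, we have $S\to\infty$, so the error for exponential times in Theorem 2 is negligible relative to $A_{\log}$. Theorem 2 and (12), with $\varepsilon$ arbitrarily small, give the second limit. The third follows from these two. ∎

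With constant times, $\gamma(\rho)$ is therefore exactly the supremum, over popularities, of the dense-limit gain over the square-root law. It exceeds one at every load and is unbounded as $\rho\to0$. Uniform popularity permits no gain.

### C. Service Delay Analysis

Clustering the deliveries makes requests wait. The next theorem gives the least delay compatible with a large gain, up to an absolute constant.

**Theorem 4.** *Assume constant times and let $g\ge6$. For every popularity, load and request rate, a stable FIFO schedule with $\bar A\le\tilde A/g$ satisfies*

$$\bar D+\frac1{2\Lambda}\ge e^{-13}\,\frac{e^{2g}}{g^2}\,\tilde A .$$

*Conversely, for every $g\ge6$, some instance has a frame scheme with $\bar A\le\tilde A/g$ and $\bar D+1/(2\Lambda)\le3e^{2g}\tilde A/g^2$.*

*Proof.* By (8), $g\le\gamma(\rho)\le1/\rho$, so $(1-\rho)g\ge g-1$. Take $K=\tilde A/((1-\rho)g^2)$ in (3). Then (6) gives

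$$\Phi\ge\tilde A/g\ge K(g-1). \tag{18}$$

Assume that $D'=\bar D+1/(2\Lambda)$ is finite, and put $X=\max\{K,4D'\}$. We bound $\Phi$ from above by splitting the items into three groups.

*Items with $w_c\le K$.* Their total contribution is at most $K$.

*Items with $K<w_c\le X$.* By (3),

$$q_c(w_c-a)_+\le f(a):=\min\{2r,\ Kr/(2a)\}\,\mathbf 1\{a<X\}.$$

For large $n$, the $j$th smallest age at $t_n$ is at least $jr$. Since $f$ is nonincreasing, these items contribute at most

$$\sum_{j\ge1}f(jr)\le\frac1r\int_0^Xf=\frac K2+\frac K2\ln\frac{4X}K .$$

*Items with $w_c>X$.* Let $Q(u)$ count those of the first $N$ requests that are present at time $u$, so that $\int_0^{t_N}Q=\sum_{n\le N}D_n$. Define

$$Y(u)=\sup_{x\ge0}\big(\#\{n:u<\alpha_n\le u+x\}-2\Lambda x\big).$$

This process is stationary and ergodic. It has the distribution of the workload of an M/D/1 queue with unit jobs and load $1/2$, so its mean is $1/2$.

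At most $Q(u)+Y(u)+2\Lambda x$ of the first $N$ requests complete in $(u,u+x]$. Take a copy of $c$ fetched during $[s,s+r]$ and any $u$ in that interval. Its contribution to the left side of (11) is at most

$$q_c\int_0^{w_c}\big(Q(u)+Y(u)+2\Lambda x\big)\,dx\le2Kr\Big(\Lambda+\frac{Q(u)+Y(u)}X\Big).$$

Average over $u$, sum over the disjoint refresh intervals, and divide by $N$. In the limit, this group contributes at most $2K(1+D'/X)\le5K/2$.

Together, the groups give $\Phi\le K\big(4+\frac12\ln(4X/K)\big)$. By (18), $4X/K\ge e^{2g-10}>4$. Hence $X=4D'$, and

$$D'\ge Ke^{2g-10}/16\ge e^{2g-13}\tilde A/g^2 .$$

For the converse, take $C=\lceil e^{2g}\rceil$ and $q_c=c^{-2}/Z$, where $Z<2$ is the normalizing constant. Then $G=\mathcal H_C/Z$ and $S^2=\mathcal H_C^2/Z$, with $\mathcal H_C>2g$. It follows that $G<S^2/(2g)$ and $A_{\rm sq}>g^2r$.

Choose $\rho<0.1$ so small that $G+\rho C<S^2/(2g)$. Use the single-epoch scheme with $H=\lceil2\Lambda Cr\rceil$. In the dense limit its AoI tends to $rG+\rho Cr<A_{\rm sq}/g$.

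On average, a request waits at most $Cr$ for its frame to fill. The wait of the frame tends to zero by the bound of [14], and its duration tends to $(1+2\rho)Cr$. For large $\Lambda$, we therefore have $\bar A\le\tilde A/g$ and $D'\le3e^{2g}r\le3e^{2g}\tilde A/g^2$. ∎

Under FIFO delivery, the AoI gain can thus grow only logarithmically with the ratio of the delay to $A_{\rm sq}$.

## VII. Numerical Results

The following values are evaluations of the proved bounds, not simulations. For Zipf popularity with exponent $\nu<1$,

$$\frac GC\to\frac{1-\nu}{2-\nu},\qquad\frac{S^2}C\to\frac{4(1-\nu)}{(2-\nu)^2}\qquad\text{as }C\to\infty .$$

Bounds (9) and (14) then bracket the optimum. Table I gives the result for the exponent $\nu=0.56$ used in [1], together with the exact limit $\gamma(\rho)$ for $\nu=2$.

**Table I.** The gain $A_{\rm sq}/A^*$ as $\Lambda\to\infty$ and then $C\to\infty$, for constant or exponential times.

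| Load $\rho$ | $\nu=0$ | $\nu=0.56$ | $\nu=2$ |
|---|---|---|---|
| 0.5 | 1 | 1.05 to 1.17 | 1.39 |
| 0.2 | 1 | 1.23 to 1.29 | 2.01 |
| 0.1 | 1 | 1.30 to 1.34 | 2.56 |
| 0.01 | 1 | 1.38 to 1.39 | 4.65 |

For $\nu=0.56$ and the listed loads $\rho\le0.2$, the single-epoch scheme is within 5% of optimal. The guarantee (12) approaches the last column slowly, because $G/S^2\ge1/(1+\ln C)$ for every popularity [13]. That column is a limit on what is possible, rather than a prediction for small libraries.

## VIII. Conclusions and Future Work

The square-root law is not the AoI limit of a cache that refreshes and delivers on one channel, even under FIFO delivery. With dense requests and constant transmission times, the largest possible improvement is the factor $\ln(1/\rho)/(1-\rho)$, and a large improvement requires exponentially large delay. When $G/S^2\to0$, nested refreshing gains this factor over the best admissible windows, also with the exponential times of [1].

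We have not determined the exact optimum for a general popularity. The sparse case also remains open: (8) holds at every request rate, but it becomes vacuous once $C/\Lambda\ge A_{\rm sq}$.

## References

[1] S. Zhang, L. Wang, H. Luo, X. Ma, and S. Zhou, "AoI-delay tradeoff in mobile edge caching with freshness-aware content refreshing," arXiv:2002.05868, 2020.

[2] R. D. Yates, P. Ciblat, A. Yener, and M. Wigger, "Age-optimal constrained cache updating," in *Proc. IEEE ISIT*, 2017, pp. 141–145.

[3] H. Tang, P. Ciblat, J. Wang, M. Wigger, and R. Yates, "Age of information aware cache updating with file- and age-dependent update durations," arXiv:1909.05930, 2019.

[4] S. Zhang, J. Li, H. Luo, J. Gao, L. Zhao, and X. Shen, "Low-latency and fresh content provision in information-centric vehicular networks," arXiv:2005.04358, 2020.

[5] Z. Liu and B. Ji, "Towards the tradeoff between service performance and information freshness," arXiv:1901.00826, 2019.

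[6] R. Li, C. Huang, X. Qin, and L. Yang, "AoI-delay tradeoff in mobile edge caching: A mixed-order drift-plus-penalty method," arXiv:2304.08781, 2023.

[7] A. Koley and C. Singh, "Dynamic content caching with waiting costs via restless multi-armed bandits," arXiv:2410.18627, 2024.

[8] F. Chiariotti et al., "Query age of information: Freshness in pull-based communication," *IEEE Trans. Commun.*, vol. 70, 2022.

[9] M. E. Ildiz, O. T. Yavascan, E. Uysal, and O. T. Kartal, "Pull or wait: How to optimize query age of information," arXiv:2111.02309, 2021.

[10] R. Roundy, "98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems," *Management Science*, vol. 31, 1985.

[11] F. Riesz, "Sur un théorème de maximum de MM. Hardy et Littlewood," *J. London Math. Soc.*, vol. 7, pp. 10–13, 1932.

[12] R. L. Cruz, "A calculus for network delay, Part I: Network elements in isolation," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

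[13] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, pp. 99–105, 1996.

[14] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, pp. 315–324, 1962.
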